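\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage{booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{\LARGE A Sharp Pruning Threshold for Time-triggered\\ Federated Learning of Scale-Invariant Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In time-triggered federated learning, tier $m$ reports once every $m$ rounds, and pruning helps users meet their deadlines. Existing bounds suggest that pruning can only harm convergence and that a small learning rate controls staleness. We show that both suggestions fail for smooth networks with scale-invariant neurons, trained without weight decay. We study random, unbiased, neuron-wise pruning of the updates. For additive aggregation with full local gradients and one mask per round, there is a threshold at pruning ratio $1/2$, whatever the tiers are. Below it, consider a minimizer that is not stationary for the fastest tier. The model almost surely leaves a fixed neighborhood of it infinitely often, for every constant learning rate, however small. Above it, if no neuron's gradient ever vanishes in all tiers at once, the average squared gradient over $K$ rounds is almost surely $O(\log K/\sqrt K)$, for every constant learning rate and every initialization. We also obtain the exact asymptotic loss at a nondegenerate minimizer and show that the ratio $2/3$ minimizes it. A general local criterion covers minibatch noise, tier-dependent ratios and model averaging.
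\end{abstract}

\section{Introduction}
Federated learning (FL) trains a shared model on data that remain with the users \cite{mcmahan}. Synchronous (Sync) FL waits for the slowest user in each round. Asynchronous (Async) FL does not wait, but it must use stale updates \cite{xie}.

Multi-tier schemes lie between the two. FedAT groups users by speed \cite{chai}. TT-Fed \cite{zhou} and FedFix \cite{fraboni} aggregate at fixed times, so that a user who needs $m$ intervals reports in the rounds divisible by $m$. For globally smooth losses, stale updates on non-IID data are analyzed in \cite{fraboni,koloskova,islamov,mahran}. In particular, Mahran et al.\ \cite{mahran} weight each update by its computation time. For harmonic periods, they bound the resulting heterogeneity error by a multiple of the squared learning rate.

Pruning reduces the load on the uplink. Zhang, Deng and Mahmoodi \cite{zhang} add importance-based pruning to TT-Fed and ask for the best pruning ratio and bandwidth allocation. Their convergence bound increases with the ratio, so they select the smallest ratio that meets the deadline. This leaves open how pruning and staleness interact in the training dynamics itself, and which ratio minimizes the actual loss.

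We answer these questions for random pruning of scale-invariant networks, the standard model of networks with normalization layers. Their losses are not globally smooth, and the effective learning rate of a neuron is the nominal rate divided by its squared norm. A fresh gradient is orthogonal to the weights, so each step increases the norm \cite{salimans}. Arora, Li and Lyu \cite{arora} deduce that sequential gradient methods converge for any learning rate on the scale-invariant weights. The growth of the fourth power of the norm with the gradient noise is studied in \cite{li}, and weight decay is known to cause recurring instabilities \cite{lobacheva}. These analyses do not involve stale gradients.

Our starting point is that a time-triggered schedule reverses one sign in this mechanism. Near a stationary point, the random part of an update still increases the norm, but the part caused by non-IID data now \emph{decreases} it. Pruning enlarges the random part. The contributions are as follows.
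\begin{enumerate}
\item We define an index $I_j$ for each neuron $j$. Suppose that at a stationary point some neuron has $I_j<0$ and a nonzero gradient in the fastest tier. Then the model cannot settle near that point, for any learning rates that are not square-summable (Theorem 1).
\item If all indices are positive at a nondegenerate minimizer, then a small constant learning rate gives local convergence with high probability. We determine the leading constant of the loss (Theorem 2). For additive aggregation with positive pruning ratios, a global positivity condition gives a vanishing average gradient for every constant learning rate and initialization (Theorem 3).
\item For additive aggregation with full gradients and one mask per round, the critical ratio is $1/2$ and the optimal ratio is $2/3$. The joint pruning and bandwidth problem then has a closed-form solution (Theorem 4).
\end{enumerate}

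Several ingredients come from earlier work. The masks are the unbiased sparsifiers of \cite{wangni}, applied to whole neurons; see \cite{yan} on the regularizing effect of update masks in FL. Our norm identity is the classical computation of the drift of a quadratic invariant under a Runge--Kutta method \cite{cooper}, and such drifts in neural networks are studied in \cite{kunin}. Related second-order interactions between gradients appear in \cite{nichol,smith}. To our knowledge, the threshold and the optimal ratio are new.

Section II describes the system. Section III states the convergence results and solves the allocation problem, Section IV works out examples, and Section V concludes. The remaining proofs are in the appendices.

\section{System Model and Problem Formulation}

\subsection{Time-triggered Multi-tier Framework}
Let $\cM$ be a finite set of positive integers, the periods of the tiers. Put $m_1=\min\cM$ and $P=\operatorname{lcm}\cM$. Sums over $m\mid k$ run over the tiers whose period divides $k$. Tier $m$ holds a share $p_m>0$ of the data. Its loss is $f_m=\E\,\ell(\cdot\,;B)$, where the minibatch $B$ is drawn from a finite set belonging to that tier. \emph{Full gradients} means that each of these sets has one element.

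When $m\mid k$, tier $m$ delivers a vector $g_m^k$ computed at $w^{k-m}$ and then receives the new model
\begin{equation}
w^k=w^{k-1}+\sum_{m\mid k}\big[\alpha_m(w^{k-m}-w^{k-1})-\lambda\beta_m g_m^k\big].
\label{rule}
\end{equation}
Here $\lambda>0$ is the learning rate, $\beta_m>0$, $\alpha_m\ge0$ and $\sum_m\alpha_m\le1$. Two cases are of main interest.
\begin{itemize}
\item \emph{Additive aggregation} has $\alpha_m=0$ and $\beta_m=mp_m$. The factor $m$ compensates for infrequent reports \cite{fraboni,mahran}.
\item \emph{Model averaging} has $\beta_m=\alpha_m$. This is the rule of \cite{zhou,zhang} with fixed aggregation weights.
\end{itemize}
All tiers hold the same model at multiples of $P$. We call the $P$ rounds between two such times a \emph{cycle}.

\subsection{Scale-Invariant Networks With Pruning}
The model $w=(w_1,\dots,w_J)$ consists of $J$ nonzero vectors, one for each neuron. Its direction is $\theta=(w_j/\|w_j\|)_{j\le J}$, a point of a product of unit spheres $\Theta$. We make one standing assumption.

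\textbf{Assumption 1:} Every minibatch loss $\ell(\cdot\,;B)$ is $C^2$ where all $w_j\ne0$, and it is unchanged when any $w_j$ is multiplied by a positive number.

This holds for a network of any depth with weight normalization, fixed gains and biases, smooth activations and a smooth loss. Convexity is not assumed. Writing $\nabla_j$ for the gradient in $w_j$, invariance gives
\begin{equation}
\ip{\nabla_j\ell(w;B)}{w_j}=0,\quad
\nabla_j\ell(w;B)=\frac{\nabla_j\ell(\theta;B)}{\|w_j\|}.
\label{inv}
\end{equation}
The \emph{effective learning rate} of neuron $j$ is $\eta_j=\lambda/\|w_j\|^2$. If \eqref{rule} would make some $w_j$ exactly zero, that neuron keeps its previous value.

Tier $m$ has a pruning ratio $\rho_m\in[0,1)$ and uploads
\begin{equation}
g_{m,j}^k=\frac{\chi_{m,j}^k}{1-\rho_m}\,\nabla_j\ell(w^{k-m};B_m^k),
\label{upload}
\end{equation}
where $\chi_{m,j}^k$ is $0$ with probability $\rho_m$ and $1$ otherwise. A pruned neuron stays in the forward pass, but its update is not sent. The minibatches are independent of each other and of the masks. The masks are independent across rounds and neurons. Across tiers they are either \emph{independent} or \emph{shared}. Shared means that $\rho_m=\rho$ and $\chi_{m,j}^k=\chi_j^k$. A time-triggered system can arrange this because each user knows the round in which its update is due.

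\subsection{Latency}
Let $\Delta T$ be the length of a round. Tier $m$ computes for a time $T_m^{\rm cp}<m\Delta T$. With the whole band, it would need a time $T_m^{\rm cm}>0$ to upload an unpruned update. It is given a fraction $b_m>0$ of the band, and we impose the deadline on the mean upload size:
\begin{equation}
T_m^{\rm cp}+(1-\rho_m)\frac{T_m^{\rm cm}}{b_m}\le m\Delta T,\qquad \sum_m b_m\le1.
\label{latency}
\end{equation}

\subsection{Problem Formulation}
A \emph{job} is a pair $a=(m,k)$ with $m\mid k$ and $1\le k\le P$. It belongs to tier $m(a)=m$, starts in round $s(a)=k-m$, and delivers $g_a=g_m^k$ in round $k$. Unrolling \eqref{rule} over one cycle gives
\begin{equation}
w^k=w^0-\lambda\sum_a c_{k,a}\,g_a,\qquad 0\le k\le P.
\label{unroll}
\end{equation}
The coefficients $c_{k,a}$ depend only on the aggregation rule, and they vanish unless $a$ is delivered by round $k$. With $c_a=c_{P,a}$, the objective of the rule is
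\begin{equation}
F=\frac1P\sum_a c_a f_{m(a)}.
\end{equation}
For additive aggregation, $F=\sum_m p_mf_m$ is the usual global loss. We ask for which pruning ratios the directions $\theta^k$ converge, and which ratio and bandwidths satisfying \eqref{latency} give the smallest asymptotic loss.

\section{Convergence Analysis and Optimal Solution}

\subsection{Convergence Analysis}
Fix $\theta\in\Theta$. Let $h_a$ be the random vector \eqref{upload} of job $a$, evaluated at $\theta$ in place of the stale model. Put $H_j=\sum_a c_ah_{a,j}$, so that $\E H_j=P\nabla_jF(\theta)$. Define the continuous functions of $\theta$
\begin{align}
V_j&=\frac1P\,\E\|H_j-\E H_j\|^2,\\
\Gamma_j&=\frac2P\sum_{a,b}c_a\,c_{s(a),b}\,\ip{\nabla_jf_{m(a)}}{\nabla_jf_{m(b)}},\label{gamma}\\
I_j&=V_j-\Gamma_j+P\|\nabla_jF\|^2.
\end{align}
We call $I_j$ the \emph{index} of neuron $j$. At a stationary point it equals the noise $V_j$ minus the term $\Gamma_j$, which does not depend on the masks. In Sync FL every job starts in round $0$ of its cycle, so $\Gamma_j=0$. With several tiers the situation changes.

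\textbf{Lemma 1:} Consider additive aggregation at a point where $\nabla_jF=0$. Let $D_k=\sum_{m\mid k}mp_m\nabla_jf_m$ be the mean aggregated gradient of round $k$. Then
\begin{equation}
\Gamma_j=\frac1P\sum_{k=1}^P\|D_k\|^2.
\label{square}
\end{equation}
For shared masks, moreover,
\begin{equation}
V_j=\frac{S_j+\rho\Gamma_j}{1-\rho},\qquad
I_j=\frac{S_j+(2\rho-1)\Gamma_j}{1-\rho},
\label{shared}
\end{equation}
where $S_j=\sum_m mp_m^2\,\E\|\nabla_j\ell(\theta;B_m)-\nabla_jf_m(\theta)\|^2$.

\begin{IEEEproof}
Put $Y_k=D_1+\dots+D_k$. Then $Y_0=0$ and $Y_P=P\nabla_jF=0$. The tiers that start a job in round $k$ are exactly those that report in round $k$. Hence
\[
P\Gamma_j=2\sum_{k=1}^{P}\ip{D_k}{Y_k}
=\sum_{k=1}^P\big(\|Y_k\|^2-\|Y_{k-1}\|^2+\|D_k\|^2\big),
\]
which gives \eqref{square}. The contributions of different rounds to $H_j$ are independent. For shared masks, their second moments average to $(\Gamma_j+S_j)/(1-\rho)$ and their squared means average to $\Gamma_j$. This gives \eqref{shared}.
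\end{IEEEproof}

In the first theorem, the learning rate may change from one cycle to the next.

\textbf{Theorem 1 (negative index):} Let $\nabla F(\theta^*)=0$. Suppose that some neuron $j$ has $I_j(\theta^*)<0$ and $\nabla_jf_{m_1}(\theta^*)\ne0$. Then $\theta^*$ has an open neighborhood $U$ with the following property. For every initialization, and every deterministic sequence of per-cycle learning rates $\lambda_n>0$ with $\sum_n\lambda_n^2=\infty$, almost surely $\theta^k\notin U$ for infinitely many $k$.

In particular, if $\theta^*$ is the unique minimizer of $F$ on $\Theta$, then almost surely
\begin{equation}
\limsup_{k\to\infty}F(\theta^k)\ \ge\ \min_{\Theta\setminus U}F\ >\ F(\theta^*).
\end{equation}
The gap does not depend on the learning rates. It persists for every constant rate, and also for rates decaying like $n^{-1/3}$ or $n^{-1/2}$. This is consistent with \cite{mahran}, whose global smoothness assumption fails near $w_j=0$.

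From now on $\lambda$ is constant. A local minimizer $\theta^*$ is \emph{nondegenerate} if $F(\theta)-F(\theta^*)\ge c\|\theta-\theta^*\|^2$ for some $c>0$ and all $\theta\in\Theta$ near $\theta^*$.

\textbf{Theorem 2 (positive index):} Let $\theta^*$ be a nondegenerate local minimizer with $I_j(\theta^*)>0$ for all $j$. Let $\mathcal E$ be the event that $\theta^k\to\theta^*$ and $\eta_j^k\to0$ for all $j$.
\begin{enumerate}
\item For each $\varepsilon>0$ there is a neighborhood $U_\varepsilon$ of $\theta^*$ such that $\Pr(\mathcal E)\ge1-\varepsilon$ whenever $w^0$ has its direction in $U_\varepsilon$ and $\lambda\le\lambda_0(w^0,\varepsilon)$, where $\lambda_0>0$.
\item For every $\lambda$ and $w^0$, almost surely on $\mathcal E$, we have $\eta_j^k\sqrt{2I_jk}\to1$ and
\begin{equation}
\frac1{\sqrt K}\sum_{k<K}\big(F(\theta^k)-F(\theta^*)\big)\to A:=\sum_{j}\frac{V_j}{\sqrt{8I_j}}.
\label{constant}
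\end{equation}
Here $V_j$ and $I_j$ are evaluated at $\theta^*$.
\end{enumerate}

Thus the average excess loss is $(A+o(1))/\sqrt K$. The constant $A$ does not involve the learning rate, the initialization or the Hessian.

\textbf{Theorem 3 (global convergence):} Consider additive aggregation with all $\rho_m\in(0,1)$. Suppose that, for each $j$, we have $I_j(\theta)>0$ at every $\theta\in\Theta$ with $\nabla_jF(\theta)=0$. Then for every $\lambda>0$ and every initialization, almost surely, each $\eta_j^k$ is of exact order $k^{-1/2}$ and
\begin{equation}
\frac1K\sum_{k<K}\|\nabla F(\theta^k)\|^2=O\Big(\frac{\log K}{\sqrt K}\Big).
\label{rate}
\end{equation}
The implied constants may depend on the sample path.

The gradient in \eqref{rate} is evaluated at the direction $\theta^k$. It therefore does not become small merely because the norms grow.

\subsection{Optimal Solution}
\textbf{Theorem 4:} Consider additive aggregation with full gradients and shared masks, for any set of tiers.
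\begin{enumerate}
\item \emph{Below the threshold.} If $0\le\rho<1/2$, the conclusion of Theorem 1 holds at every stationary point $\theta^*$ of $F$ with $\nabla f_{m_1}(\theta^*)\ne0$.
\item \emph{Above the threshold.} Let $\rho>1/2$. Suppose that for every $\theta$ and $j$, some tier has $\nabla_jf_m(\theta)\ne0$. Then the conclusion of Theorem 3 holds.
\item \emph{Optimal pruning ratio.} Let $\rho>1/2$. Let $\theta^*$ be a nondegenerate local minimizer at which each neuron has a nonzero gradient in some tier. Then Theorem 2 applies, with
\begin{equation}
A(\rho)=\frac{\rho}{\sqrt{(1-\rho)(2\rho-1)}}\sum_j\sqrt{\frac{\Gamma_j}{8}}.
\label{arho}
\end{equation}
The minimum is $A(2/3)=\sum_j\sqrt{\Gamma_j/2}$. For the same tier losses, no choice of ratios, mask type or minibatch noise with all $I_j(\theta^*)>0$ gives a smaller constant.
\item \emph{Optimal bandwidth allocation.} In the setting of part 3, put $\kappa_m=T_m^{\rm cm}/(m\Delta T-T_m^{\rm cp})$ and $\kappa=\sum_m\kappa_m$. Then $A(\rho)$ is minimized over $\rho>1/2$ and $(b_m)$, subject to \eqref{latency}, by
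\begin{equation}
\rho^*=\max\Big\{\frac23,\ 1-\frac1\kappa\Big\},\qquad b_m^*=\frac{\kappa_m}{\kappa}.
\end{equation}
\end{enumerate}

\begin{IEEEproof}
Suppose $\nabla_jF=0$ and some $\nabla_jf_m\ne0$. For the least such $m$ we have $D_m=mp_m\nabla_jf_m\ne0$, so $\Gamma_j>0$. Since $S_j=0$, \eqref{shared} shows that $I_j$ has the sign of $2\rho-1$. Theorems 1--3 now give parts 1 and 2 and formula \eqref{arho}.

For any noise with $V_j>\Gamma_j$, the inequality $(V_j-2\Gamma_j)^2\ge0$ gives $V_j/\sqrt{V_j-\Gamma_j}\ge2\sqrt{\Gamma_j}$. Equality holds when $V_j=2\Gamma_j$. By \eqref{shared}, the ratio $\rho=2/3$ achieves this for all $j$ at once. This proves part 3.

Finally, \eqref{latency} is feasible exactly when $(1-\rho)\kappa\le1$, and in that case $b^*$ is feasible. The function $A(\rho)^{-2}$ is proportional to $(1/\rho-1)(2-1/\rho)$. Hence $A$ decreases up to $\rho=2/3$ and increases afterwards, which proves part 4.
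\end{IEEEproof}

In this setting, the smallest ratio that meets the deadline is optimal only when $\kappa\ge3$. When $\kappa<2$, it lies below the threshold.

\section{Worked Examples}
All values in this section are computed exactly, with full gradients.

\emph{1) A problem satisfying all hypotheses.} Take one neuron and $f_m(w)=-\ip{v_m}{w}/\|w\|$. Suppose that $v_{m_1}$ and $\bar v=\sum_mp_mv_m$ are linearly independent. No direction is parallel to both, so the tier gradients never vanish together. The unique minimizer $\theta^*=\bar v/\|\bar v\|$ is nondegenerate, and $\nabla f_{m_1}(\theta^*)\ne0$. All four parts of Theorem 4 therefore apply to this one problem.

\emph{2) Independent masks.} For additive aggregation at a stationary point, put $x_m=p_m\nabla_jf_m$ and $\omega_m=\rho_m/(1-\rho_m)$. Then $\sum_mx_m=0$, and expanding \eqref{square} gives
\[
\Gamma_j=\sum_{m,n}\gcd(m,n)\ip{x_m}{x_n},\qquad V_j=\sum_m m\omega_m\|x_m\|^2.
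\]
For $\cM=\{1,2\}$ and a common ratio, $V_j=3\omega\Gamma_j$. For pairwise coprime periods, $\Gamma_j=\sum_m(m-1)\|x_m\|^2$. The ratios $\rho_m=2(m-1)/(3m-2)$ then give the optimal relation $V_j=2\Gamma_j$ for all data. For $\cM=\{1,2,3\}$ they are $0$, $1/2$ and $4/7$.

\emph{3) Model averaging.} With $\cM=\{1,2\}$, the weights of \cite{zhou,zhang} tend to $(\alpha_1,\alpha_2)=(1/3,2/3)$. Fix them at these values. The two fast jobs have $c_a=1/9$ and $c_a=1/3$, and the slow job has $c_a=2/3$. Hence $F=(2f_1+3f_2)/9$. At a stationary point, with independent masks and a common ratio,
\[
\Gamma_j=\tfrac19\|\nabla_jf_1\|^2,\qquad V_j=\tfrac{13}{81}\,\omega\,\|\nabla_jf_1\|^2.
\]
So Theorem 1 also applies to this rule without pruning, whenever $\nabla f_1(\theta^*)\ne0$.

Table \ref{tab} lists the critical ratio, where $V_j=\Gamma_j$, and the optimal ratio, where $V_j=2\Gamma_j$.

\begin{table}[htbp]
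\centering
\caption{Critical and optimal common pruning ratios}
\label{tab}
\begin{tabular}{lllcc}
\toprule
Aggregation & Tiers & Masks & Critical & Optimal\\
\midrule
Additive & any two or more & shared & $1/2$ & $2/3$\\
Additive & $\{1,2\}$ & independent & $1/4$ & $2/5$\\
Averaging & $\{1,2\}$ & independent & $9/22$ & $18/31$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For scale-invariant networks under additive time-triggered aggregation, non-IID data shrink the weights near a stationary point, while random pruning enlarges them. Under the hypotheses of Theorem 4, the two effects balance at ratio $1/2$, and the asymptotic loss is smallest at ratio $2/3$.

The results concern one local gradient per job, without momentum, weight decay or renormalization at the server. They do not cover the importance-based masks of \cite{zhang}, square-summable learning rates, or the boundary case $I_j=0$. Theorem 1 gives recurring excursions and does not bound the time-averaged loss from below. For model averaging, we have determined the sign of $\Gamma_j$ only in the two-tier example.

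\appendices

\section{One Cycle}
Constants $c,C>0$ and those in $O(\cdot)$ may depend on the losses, tiers, masks and aggregation rule. They do not depend on $\lambda$ or, unless stated, on the initialization. We use standard martingale theorems \cite{williams}. Define
\[
Z_j=\|H_j\|^2-2\sum_{a,b}c_a\,c_{s(a),b}\ip{h_{a,j}}{h_{b,j}}.
\]
If $c_{s(a),b}\ne0$, then $b$ is delivered in an earlier round than $a$, so $h_a$ and $h_b$ are independent. Therefore
\begin{equation}
\E Z_j=P\,I_j(\theta).
\label{meanZ}
\end{equation}
A cycle has finitely many outcomes, and $\Theta$ is compact. Hence $h_a$, $H_j$ and $Z_j$ are bounded, and for each outcome $h_a$ is Lipschitz in $\theta$. Let $\pi_0>0$ be the least positive probability of an outcome of a cycle.

\textbf{Lemma 2:} There is $\bar\eta>0$ such that the following holds. Let a cycle start at $w$, with direction $\theta$ and $\eta_j\le\bar\eta$. Put $\delta=\max_{k\le P}\|\theta^k-\theta\|$. Then $\|w_j^k-w_j\|\le C\eta_j\|w_j\|$ for $k\le P$, and
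\begin{align}
\theta_j^P&=\theta_j-\eta_jH_j+O\big(\eta_j(\delta+\eta_j)\big),\label{dir}\\
\|w_j^P\|^4&=\|w_j\|^4+\lambda^2\big(2Z_j+O(\delta+\eta_j)\big).\label{norm}
\end{align}
If $\max_i\eta_i\le\bar\eta$, then $\delta=O(\max_i\eta_i)$.

\begin{IEEEproof}
As long as the earlier norms of neuron $j$ are at least $\|w_j\|/2$, \eqref{inv} gives $\lambda\|g_{a,j}\|\le C\eta_j\|w_j\|$. For small $\bar\eta$, induction on $k$ in \eqref{unroll} proves the first claim. That claim also implies the last one. By \eqref{inv} and the Lipschitz property,
\begin{equation}
\|w_j\|\,g_{a,j}=h_{a,j}+O(\delta+\eta_j).
\label{freeze}
\end{equation}
Insert this in \eqref{unroll} and normalize. Since $H_j\perp\theta_j$, we obtain \eqref{dir}.

Next, $g_{a,j}\perp w_j^{s(a)}$, so \eqref{unroll} gives
\[
\ip{g_{a,j}}{w_j}=\lambda\sum_bc_{s(a),b}\ip{g_{a,j}}{g_{b,j}}.
\]
Expanding $\|w_j^P\|^2$ now yields the exact identity
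\begin{multline*}
\|w_j^P\|^2-\|w_j\|^2=\lambda^2\Big\|\sum_ac_ag_{a,j}\Big\|^2\\
-2\lambda^2\sum_{a,b}c_a\,c_{s(a),b}\ip{g_{a,j}}{g_{b,j}}.
\end{multline*}
By \eqref{freeze}, the right side equals $\lambda^2\|w_j\|^{-2}(Z_j+O(\delta+\eta_j))$. Adding $\|w_j\|^2$ and squaring gives \eqref{norm}.
\end{IEEEproof}

Below, a subscript $n$ refers to round $nP$, and $\E_n$ is the expectation given the past at that round.

\section{Proof of Theorem 1}
Put $\zeta=\|\nabla_jf_{m_1}(\theta^*)\|/2$. Choose $c>0$, an open ball $U$ around $\theta^*$, and $\hat\eta\le\bar\eta$ such that:
\begin{itemize}
\item $PI_j\le-c$ and $\|\nabla_jf_{m_1}\|\ge\zeta$ on $U$;
\item the term $O(\delta+\eta_j)$ in \eqref{norm} is at most $c$ whenever $\delta\le\operatorname{diam}U$ and $\eta_j\le\hat\eta$;
\item $\hat\eta^{-2}\ge2\sup|Z_j|$.
\end{itemize}
Then shrink $U$ so that its diameter is less than the distance between two unit vectors at angle $\arctan(\beta_{m_1}\hat\eta\zeta)$. These choices do not involve the learning rates.

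\emph{The effective rate cannot stay small inside $U$.} Let $G_n$ be the event that $\theta^k\in U$ for all $k\le nP$. Let $\tau$ be the first $n$ at which $G_n$ fails or $\eta_{j,n}=\lambda_n/\|w_{j,n}\|^2$ exceeds $\hat\eta$. Put $\Psi_n=\|w_{j,n}\|^4\mathbf 1_{G_n}$. For $n<\tau$,
\[
\Psi_{n+1}\le\Psi_n+\lambda_n^2(2Z_j+c).
\]
On $G_{n+1}$ this follows from \eqref{norm}. Off $G_{n+1}$ the left side is zero, and the right side is nonnegative because $\Psi_n\ge\lambda_n^2/\hat\eta^2$. By \eqref{meanZ}, $\E_n\Psi_{n+1}\le\Psi_n-c\lambda_n^2$ for $n<\tau$. Consequently
\[
c\,\E\sum_{n<\tau}\lambda_n^2\le\|w_j^0\|^4.
\]
Since $\sum_n\lambda_n^2=\infty$, the time $\tau$ is almost surely finite.

\emph{A large effective rate causes an exit.} Suppose $G_\tau$ holds, so that $\eta_{j,\tau}>\hat\eta$. The first update of the next cycle comes from tier $m_1$ alone, and it is orthogonal to $w_{j,\tau}$. It rotates neuron $j$ by the angle $\arctan(\beta_{m_1}\eta_{j,\tau}\|h_{a,j}\|)$, where $a=(m_1,m_1)$. Since $\|\E h_{a,j}\|\ge\zeta$, we have $\|h_{a,j}\|\ge\zeta$ with probability at least $\pi_0$. In that case the model leaves $U$.

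If it does not leave, repeat the argument from cycle $\tau+1$. Each attempt ends in finite time and succeeds with conditional probability at least $\pi_0$, so an exit occurs almost surely. The argument can be started at any cycle. Hence $\theta^k\notin U$ infinitely often. \hfill$\blacksquare$

\section{Growth of the Norms}
Let $\lambda$ be constant. Put $R_{j,n}=\eta_{j,n}^{-2}$, $R=\min_jR_{j,0}$ and $t_n=\max_j\eta_{j,n}$. When $t_n\le\bar\eta$, Lemma 2 and Taylor's theorem give
\begin{align}
R_{j,n+1}&=R_{j,n}+2Z_j+O(t_n),\label{Rstep}\\
F(\theta_{n+1})&=F(\theta_n)-Pq_n+N_n+O(t_n^2),\label{Fstep}
\end{align}
where
\begin{align*}
q_n&=\textstyle\sum_j\eta_{j,n}\|\nabla_jF(\theta_n)\|^2,\\
N_n&=-\textstyle\sum_j\eta_{j,n}\ip{\nabla_jF(\theta_n)}{H_j-\E_nH_j}.
\end{align*}
Note that $\E_nN_n=0$, and $N_n^2\le Ct_nq_n$ by Cauchy--Schwarz.

\textbf{Lemma 3:} Let $U\subset\Theta$ be closed. Suppose that, for each $j$, $I_j>0$ at all points of $U$ where $\nabla_jF=0$. Let $\tau_U=\inf\{n:\theta_n\notin U\}$. There is $c_0>0$ such that, with probability tending to one as $R\to\infty$, uniformly in the initial state, all $j$ and all finite $n\le\tau_U$ satisfy
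\begin{gather}
\tfrac12(R_{j,0}+c_0n)\le R_{j,n}\le R_{j,0}+Cn,\label{growth}\\
\sum_{i<n}\|\nabla_jF(\theta_i)\|^2\le C\sqrt{R_{j,0}+n}\,\log(R_{j,0}+n).\label{gradsum}
\end{gather}

\begin{IEEEproof}
By compactness there are $c_0,C>0$ with $2PI_j\ge3c_0-C\|\nabla_jF\|^2$ on $U$ for all $j$. Let $\tau$ be the first $n$ at which $\theta_n\notin U$ or the lower bound in \eqref{growth} fails for some $j$. For $n<\tau$ we have $t_n^2\le2/(R+c_0n)$. So for large $R$, \eqref{Rstep} and \eqref{Fstep} apply, and the upper bound in \eqref{growth} holds for $n\le\tau$.

For large $R$ and $n<\tau$, Hoeffding's lemma gives $\E_ne^{N_n}\le e^{Ct_nq_n}\le e^{q_n/2}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-1/R$,
\[
\sum_{i<n}N_i\le\frac12\sum_{i<n}q_i+\log R\qquad\text{for all }n\le\tau.
\]
Since $F$ is bounded, summing \eqref{Fstep} gives $\sum_{i<n}q_i\le C\log(R+n)$. Also $\eta_{j,i}\ge(R_{j,0}+Cn)^{-1/2}$ for $i<n$. This proves \eqref{gradsum} for $n\le\tau$.

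The martingale with increments $2(Z_j-\E_iZ_j)$ has bounded steps. By Azuma's inequality, it stays above $-(R+n)^{3/4}$ for all $n$ and $j$, except with probability at most $J\sum_ne^{-c\sqrt{R+n}}$. This probability tends to zero. For large $R$ the error term in \eqref{Rstep} is at most $c_0$ in absolute value. Summing \eqref{Rstep} and using \eqref{meanZ} and \eqref{gradsum}, we get
\[
R_{j,n}\ge R_{j,0}+2c_0n-C(R_{j,0}+n)^{3/4}\qquad(n\le\tau).
\]
For large $R$ this exceeds $(R_{j,0}+c_0n)/2$. So the lower bound cannot fail at $\tau$, and $\tau=\tau_U$.
\end{IEEEproof}

\section{Proof of Theorem 2}
Put $y=\theta-\theta^*$ and $e=F(\theta)-F(\theta^*)$. Nondegeneracy and Taylor's theorem show that near $\theta^*$
\begin{equation}
\ip{\nabla F}{y}=(2+o(1))e,\qquad e\asymp\|y\|^2\asymp\|\nabla F\|^2.
\label{local}
\end{equation}

\emph{Part 1.} Choose a closed ball $U$ around $\theta^*$ such that the comparisons in \eqref{local} and the inequalities $I_j>0$ hold on the ball of twice the radius. Fix $w^0$ and let $\lambda\to0$, so that $R\to\infty$. Let $\tau$ be as in the proof of Lemma 3.

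For $n<\tau$, every $\eta_{j,n}$ is comparable to $u_n=(R+n)^{-1/2}$. The constants here may depend on the ratios of the initial norms. By \eqref{Fstep} and \eqref{local},
\[
0\le e_{n+1}\le(1-cu_n)e_n+N_n+Cu_n^2,\qquad N_n^2\le Cu_n^2e_n.
\]
Squaring and applying Young's inequality gives
\begin{align*}
\E_ne_{n+1}^2&\le(1-cu_n)e_n^2+Cu_n^2e_n+Cu_n^4\\
&\le(1-cu_n/2)e_n^2+Cu_n^3.
\end{align*}
Hence $e_{n\wedge\tau}^2+C\sum_{i\ge n\wedge\tau}u_i^3$ is a nonnegative supermartingale, with initial value at most $e_0^2+CR^{-1/2}$.

An exit from $U$ at time $\tau$ requires $e_\tau\ge e_U$, where $e_U>0$ depends only on $F$ and $U$. Its probability is therefore at most $(e_0^2+CR^{-1/2})/e_U^2$. Choose $U_\varepsilon\subset U$ so that $e_0^2\le\varepsilon e_U^2/2$. Together with Lemma 3, this gives $\Pr(\tau=\infty)\ge1-\varepsilon$ for small $\lambda$.

On $\{\tau=\infty\}$ we have $t_n\to0$. The same drift inequality shows that, almost surely on this event, $e_n^2$ converges and $\sum_nu_ne_n^2<\infty$. Since $\sum_nu_n=\infty$, it follows that $e_n\to0$. Lemma 2 extends the convergence to the rounds inside each cycle.

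\emph{Part 2.} Work on $\mathcal E$ and discard the finitely many cycles with $t_n>\bar\eta$. By \eqref{meanZ}, \eqref{Rstep} and the strong law for bounded martingale differences, $R_{j,n}/n\to2PI_j$. This is the claim about $\eta_j^k$.

Let $W_n=\sum_j\|y_{j,n}\|^2/\eta_{j,n}$. Then $W_n=o(\sqrt n)$, because $y_n\to0$. By \eqref{Rstep}, $1/\eta_{j,n+1}-1/\eta_{j,n}=O(t_n)$. So \eqref{dir} gives
\[
W_{n+1}-W_n=\sum_j\big(-2\ip{y_{j,n}}{H_j}+\eta_{j,n}\|H_j\|^2\big)+o(t_n).
\]
By \eqref{local}, the sum on the right has conditional mean
\[
-(4P+o(1))e_n+P\sum_j\eta_{j,n}V_j+o(t_n),
\]
and its conditional variance is $O(e_n+t_n^2)$. Multiply its centered part by $\mathbf 1\{t_n\le\bar\eta\}$ to obtain a bounded martingale difference. By the martingale strong law, the first $n$ of these differences sum to $o(\sum_{i<n}e_i+\log n)+O(1)$. Summing over cycles therefore yields
\begin{align*}
\sum_{i<n}e_i&=\frac14\sum_jV_j\sum_{i<n}\eta_{j,i}+o(\sqrt n)\\
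&=\sqrt{\frac nP}\sum_j\frac{V_j}{\sqrt{8I_j}}+o(\sqrt n).
\end{align*}
Inside cycle $i$, the excess loss differs from $e_i$ by $O(t_i\|y_i\|+t_i^2)=o(t_i)$. Multiplying by $P$ and taking $n=\lfloor K/P\rfloor$ proves \eqref{constant}. \hfill$\blacksquare$

\section{Proof of Theorem 3}
At every $\theta$ and for every $j$, some minibatch has $\nabla_j\ell(\theta;B)\ne0$. Otherwise we would have $\nabla_jF=0$ and $I_j=0$ there. Consider
\[
\max_{1\le k\le P}\ \max_{(B_m)}\Big\|\sum_{m\mid k}\frac{mp_m}{1-\rho_m}\nabla_j\ell(\theta;B_m)\Big\|.
\]
This maximum is positive, as is seen by taking $k$ to be the least period whose tier has such a minibatch. By compactness it is at least some $\mu>0$, uniformly in $\theta$ and $j$.

Fix the state at the start of a cycle and a neuron $j$. With probability at least $\pi_0$, the maximizing minibatches are drawn and all masks are zero, except those of neuron $j$ in the maximizing round. The model then changes only once in the cycle. That change is computed at the initial model, so it is orthogonal to $w_j$. Thus $R_j$ increases by at least $2\mu^2$, and the other neurons stay fixed.

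Apply Lemma 3 with $U=\Theta$, and choose $R^*$ so that its event has probability at least $1/2$ whenever $R\ge R^*$. By the previous paragraph, from any state the process reaches $\min_jR_j\ge R^*$ within $n^*=J\lceil R^*/(2\mu^2)\rceil$ cycles with probability at least $\pi_0^{n^*}$.

Let $\mathcal G$ be the event that, as $n\to\infty$, $R_{j,n}\asymp n$ for all $j$ and $\sum_{i<n}\|\nabla F(\theta_i)\|^2=O(\sqrt n\log n)$. This event is unaffected by finitely many initial cycles. Its conditional probability given the past is therefore at least $\pi_0^{n^*}/2$ at every cycle. By L\'evy's zero--one law, $\Pr(\mathcal G)=1$.

On $\mathcal G$, for all large $n$, Lemma 2 shows that the rounds $k$ of cycle $n$ satisfy $\eta_j^k\asymp\eta_{j,n}$ and $\|\nabla F(\theta^k)\|^2\le2\|\nabla F(\theta_n)\|^2+Ct_n^2$. Summing over cycles proves \eqref{rate}. \hfill$\blacksquare$

\end{document}
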